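\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Forgiving All but the First Liar:\\ How Far Flux Penalties Can Be Lowered in Repeated Cost Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the flux mechanism of Wu, Khodabakhsh, Li, Nikolova and Pountourakis, players split a cost in proportion to self-reported consumption. A random signal bounds each report from below, and every change of report is fined at a fixed rate. If a signal reveals the true consumption with probability $p$, their rates for identical players are about $1/p$ times the unit price for a truthful Nash equilibrium, and up to $1/p^2$ times the price for dominant strategies.

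We ask how far the rate can be lowered when the center may waive fines and \emph{every} Nash equilibrium must be truthful. We study long games with independent signals and finitely many possible reports, none above the true consumption. Players know one another's consumption and see past reports. For $p\le 1/2$, fining only the first liars works at any rate above $1/p$ times the price. This holds for heterogeneous players and is optimal in the worst case. For $n$ identical players with Bernoulli signals and all-or-nothing reports, the optimal multiple of the price tends to $(1-(1-p)^{n-1})/p$. For many identical players and a fine grid of reports, it tends to $1$, whatever the signal distribution.
\end{abstract}

\section{Introduction}

A center must recover a cost $C$ from $n$ players in each of $T$ rounds, and it wants to charge them in proportion to what they consume. It sees only a random part of each player's consumption, so it asks the players for reports. A report is accepted if it is at least the observed part. A player who reports too little moves some of her bill to everyone else.

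This is the situation of an electric utility whose customers own solar panels. The meter shows net consumption, while grid costs are better divided by gross consumption \cite{KHNP19}. Wu, Khodabakhsh, Li, Nikolova and Pountourakis \cite{WKLNP} analyze the \emph{flux mechanism} for this problem. It fines a player $r$ times the difference between her consecutive reports. Someone who under-reports will eventually be ``busted'' by a high signal, and must then raise her report and pay.

The difficulty is the size of $r$. Let $\pi$ be the unit price under truthful reports, let $p$ be the probability of being busted in a round, and put
\[
g(x)=\frac{1-(1-x)^{n-1}}{x}\le\min\Big\{n-1,\frac1x\Big\}\qquad(0<x\le1).
\]
For identical players with Bernoulli signals, the Nash threshold of \cite{WKLNP} decreases to $\pi/p$ as $T$ grows. It gives one truthful equilibrium and says nothing about the others. Their dominant strategy threshold is $g(p)$ times larger. With $p=0.01$ and many players, these rates are $100$ and $10{,}000$ times the price.

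We show that the center does better by collecting fewer fines. It should fine only the players who lied \emph{first}. Each player then wants someone else to lie before she does, and this eliminates the untruthful equilibria. A first lie also frees the other players to lower their reports. Among identical players, this cancels the liar's advantage after one round instead of $1/p$ rounds.

\subsection{Our Contribution}

A \emph{penalty rule of rate $r$} is any rule that keeps the proportional shares and never fines a player more than the flux mechanism of rate $r$ would. We call it \emph{fully truthful} if no lie occurs in any Nash equilibrium, pure or mixed. Our question is the following.
\begin{quote}
How small can the rate of a fully truthful penalty rule be?
\end{quote}
All results are in the model of Section~\ref{sec:model}. Reports come from finite sets and do not exceed the true consumption. Signals are independent, and each equals the true consumption with probability at least $p$. The players know the instance and see past reports. Our rules use only $r$ and the reports.

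Wu et al.\ leave heterogeneous players as an open problem. Our first result covers them, at the limiting rate that \cite{WKLNP} needs for a single truthful equilibrium.

\medskip
\noindent{\bf Main Result 1} (Theorems~\ref{thm:het} and~\ref{thm:het-lb})
{\em Let $p\le1/2$ and $r>\pi/p$. For any consumptions and signal distributions, fining only the first liars is fully truthful once $T$ is large enough. For every $T$, there is a population in which no penalty rule of rate at most $\pi/p$ has even one truthful equilibrium.}
\medskip

For identical players, the rate can be tied to the mean of the signal instead of its upper tail. The tail then affects only the required length of the game.

\medskip
\noindent{\bf Main Result 2} (Theorems~\ref{thm:id} and~\ref{thm:id-lb})
{\em Let the players be identical, with a mean signal that is a fraction $\mu$ of their consumption. For $r>\pi g(\mu)$, the same rule is fully truthful once $T$ is large enough. With $Ber(p)$ signals and all-or-nothing reports, no penalty rule of rate at most $\pi g(p)$ is fully truthful.}
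\medskip

Intermediate reports help the center, because it can also make the first liars compete to tell the smallest lie.

\medskip
\noindent{\bf Main Result 3} (Theorems~\ref{thm:fine} and~\ref{thm:fine-lb})
{\em Let the players be identical and let $r>\pi$. If the grid of reports is fine enough and $n$ is large enough, both in terms of $\mu$ and $r/\pi$ only, then fining only the worst of the first liars is fully truthful once $T$ is large enough. If lying is possible at all, no penalty rule of rate below $(1-1/n)\pi$ has a truthful equilibrium.}
\medskip

Table~\ref{tab} summarizes the rates. In each upper bound, the required horizon is $1/p$ times a logarithmic factor. Theorem~\ref{thm:dom} shows that the guarantee cannot be raised to dominance over all strategies at a rate independent of $T$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\small
\begin{tabular}{|l|l|l|l|l|}
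\hline
Players & Reports & Guarantee & $r/\pi$ as $T\to\infty$ & Source\\\hline
identical, $Ber(p)$ & binary & one truthful equilibrium & $1/p$ & \cite{WKLNP}\\
identical, $Ber(p)$ & binary & dominance (see Section~\ref{sec:id}) & $g(p)/p$ & \cite{WKLNP}\\\hline
arbitrary, $p\le 1/2$ & finite & fully truthful & $1/p$, worst-case tight & Result 1\\
identical & finite & fully truthful & at most $g(\mu)$ & Result 2\\
identical, $Ber(p)$ & binary & fully truthful & $g(p)$, tight & Result 2\\
identical, $n\to\infty$ & mesh $\to0$ & fully truthful & $1$, tight & Result 3\\\hline
\end{tabular}
\caption{Penalty rates in long games. Tightness is among all penalty rules.}
\label{tab}
\end{table}

\subsection{Related Works}

The closest work is \cite{WKLNP}, which develops a proposal of Khodabakhsh et al.\ \cite{KHNP19}. We take the cost sharing game from it. Lemma~\ref{lem:sole} and Theorem~\ref{thm:het-lb} reuse its single-player calculation. We know of no later improvement of its rates.

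The idea of fining the first deviator is due to Abreu and Matsushima \cite{AM92}. Our second rule also uses the undercutting logic of Basu's traveler's dilemma \cite{Bas94}. Abreu and Matsushima design the outcome function so that the stake in each step is arbitrarily small. Here the shares are fixed, the fine is capped by the flux, and a lie in the first round may never be discovered. The issue is the exact rate needed under these constraints.

Enforcement that depends on an ordering of the offenders also appears in leniency programs \cite{MP03,LS18} and in prioritized tax collection \cite{CDK20}. Segal \cite{Seg03} and Winter \cite{Win04} remove unwanted equilibria by giving unequal incentives to the agents, whereas our rules are anonymous. More recently, Das, Yu and Zhang \cite{DYZ26} optimize audits against the worst equilibrium, Meir, Wagner and Ben-Porat \cite{MWB26} trade verification against bias under bounded penalties, and Koumpis et al.\ \cite{KKTZ26} use scoring rules against under-reporting by prosumers in two-stage markets. These works do not treat repeated proportional cost sharing.

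\section{Problem Statement}\label{sec:model}

There are $n\ge2$ players and $T\ge2$ rounds, numbered $1,\dots,T$ in the order of play. Player $i$ has a constant consumption $D_i>0$. We write $W=\sum_iD_i$ and $\pi=C/W$. Her reports lie in a finite set $B_i\subset[0,D_i]$ that contains $D_i$. A report below $D_i$ is a \emph{lie}, and $\delta\in(0,W]$ is a lower bound on the size of any lie. Reports are \emph{binary} if $B_i=\{0,D_i\}$ for all $i$, as in the exact multi-player results of \cite{WKLNP}. Round $t$ has three steps.
\begin{itemize}
\item Player $i$ and the center see a signal $y_t^i\sim F_i$ with values in $B_i$. Signals are independent across players and rounds, and $\Pr(y_t^i=D_i)\ge p$. Here $0<p<1$, and we put $q=1-p$.
\item The players simultaneously choose reports $b_t^i\in B_i$ with $b_t^i\ge y_t^i$. The reports become public.
\item Player $i$ makes the \emph{regular payment} $R_i(b_t)=Cb_t^i/\sum_jb_t^j$, or $C/n$ if all reports are zero.
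\end{itemize}
A continuous signal fits the model after it is rounded up to $B_i$, provided the result equals $D_i$ with positive probability. A $Ber(p)$ signal is $D_i$ with probability $p$ and $0$ otherwise. Players are \emph{identical} if they have the same $D$, $B$ and $F$. In that case we write $\mu=\E[y_t^i]/D$.

\begin{definition}[Penalty Rules]
The flux penalty of player $i$ is $r\sum_{t=2}^T|b_t^i-b_{t-1}^i|$. A penalty rule of rate $r$ charges her, at the end of the game, an amount between zero and her flux penalty. The amount may depend on all reports and signals. The rule is fully truthful if lies have probability zero in every Nash equilibrium.
\end{definition}

Equivalently, the center runs the flux mechanism and refunds some fines at the end. The players know the instance and minimize their expected total payments. A strategy may be randomized and may use all earlier reports and the player's own signals so far. The game is finite and has perfect recall, so it has a sequential equilibrium, which is in particular a Nash equilibrium \cite{KW82}. A fully truthful rule therefore has a truthful equilibrium that does not rest on empty threats.

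In all proofs we rescale money so that $\pi=1$, that is, $C=W$. The regular payments then sum to $W$, and $R_i(b)\ge b^i$. Also, $R_i$ does not increase when another player raises her report. Hence a player who reports her signal pays at most
\begin{equation}\label{eq:m}
m_i=\E[R_i(y_t)]
\end{equation}
per round in expectation, apart from penalties, whatever the others do. We have $\sum_im_i=W$, and $m_i=D$ for identical players.

\section{Heterogeneous Players}\label{sec:het}

We define the rule, isolate one round of a supposed untruthful equilibrium, and add up the players' incentive constraints in that round. The lemmas are proved in Appendix~\ref{app:het}.

\subsection{The First-Liar Rule}

The center does not know $D_i$, but it can recognize some lies in hindsight.

\begin{definition}[First-Liar Rule]\label{def:first}
A report $b_t^i$ is exposed if $b_t^i=0$ or $b_t^i<\max_sb_s^i$. Let $\tau$ be the first round that contains an exposed report. The players whose reports in round $\tau$ are exposed pay their flux penalties. Nobody else pays a penalty.
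\end{definition}

A true report is never exposed. A lie is exposed if the player reports $D_i$ in any other round. The possibility that a liar is never busted is accounted for by
\[
\eta=\begin{cases}q^{T-1}&\text{for binary reports,}\\ q^{T-1}(1+TW/\delta)&\text{otherwise.}\end{cases}
\]
Since $\eta\le\frac{4W}{p\delta}e^{-pT/2}$, we have $\eta\le\varepsilon$ whenever $T\ge\frac2p\ln\frac{4W}{\varepsilon p\delta}$.

\subsection{The Critical Round}\label{sec:crit}

Fix a Nash equilibrium in which lies have positive probability. The \emph{critical round} $t$ is the \emph{last} round that has positive probability of containing the \emph{first} lie of the game. Let $H$ be the event that nobody lies before round $t$. When analyzing this equilibrium, we condition all probabilities on $H$.

Put $\ell=T-t$ and $u_i=D_i-b_t^i$. Call a vector $v$ \emph{possible} if $\Pr(u=v)>0$. Write $|v|=\sum_iv_i$, and let $v^{(i)}$ be $v$ with coordinate $i$ replaced by $0$. For possible $v$, let $V_i(v)$ be the expectation, given $u=v$, of player $i$'s penalty plus her regular payments after round $t$. Define
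\[
\Delta(v)=\sum_i\big(V_i(v)-V_i(v^{(i)})\big),\qquad
X_j=\sum_{i\ne j}\frac{D_i}{D_i+\sum_{k\ne i,j}b_t^k}.
\]
The quantity $\Delta$ measures what the lies of round $t$ cost their authors later. A player can always act as if she had been busted, so this cost cannot exceed the immediate savings.

\begin{lemma}\label{lem:key}
Suppose the penalty rule depends only on the reports.
\begin{enumerate}
\item[(a)] The pairs $(y_t^i,u_i)$ are independent, $y_t^i\sim F_i$, and $\Pr(u_i=0)\ge p$. In particular, $v^{(i)}$ is possible whenever $v$ is. Moreover, $V_i(0)=\ell D_i$.
\item[(b)] $\E[\Delta(u)]\le\sum_j\E[u_j]\,\E[X_j]$.
\end{enumerate}
\end{lemma}

We next bound $\Delta$ from below. Play after a lie may involve rewards and threats, but we need not describe it. Each forgiven player can secure $m_i$ per round, and these guarantees add up to the whole cost.

\begin{lemma}\label{lem:many}
Under the first-liar rule, let $v\ne0$ be possible. If $v$ has at least two positive coordinates, or if the players are identical, then $\Delta(v)\ge r(1-\eta)|v|$.
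\end{lemma}

Among heterogeneous players a sole liar needs a separate argument. She may have $m_j<D_j$, and so prefer a world in which everyone under-reports.

\begin{lemma}\label{lem:sole}
Under the first-liar rule with $r(1-\eta)>1/p$, let $v$ be possible with exactly one positive coordinate. Then $\Delta(v)>|v|$.
\end{lemma}

The last lemma bounds the immediate savings independently of the consumptions.

\begin{lemma}\label{lem:price}
If $p\le1/2$, then in the setting of Lemma~\ref{lem:key}, $\E[X_j]\le1+\frac qp\Pr(u^{(j)}\ne0)$.
\end{lemma}

\subsection{Main Theorems}

\begin{theorem}\label{thm:het}
If $p\le1/2$ and $r(1-\eta)>\pi/p$, the first-liar rule is fully truthful.
\end{theorem}
\begin{proof}
Suppose there is an untruthful equilibrium, and consider its critical round. Every possible $v\ne0$ satisfies
\[
\Delta(v)>\sum_jv_j\Big(1+\frac qp\,\one[v^{(j)}\ne0]\Big).
\]
Indeed, with one liar the right side is $|v|$ and Lemma~\ref{lem:sole} applies. With several liars it is $|v|/p$ and Lemma~\ref{lem:many} applies. Both sides vanish at $v=0$, and $\Pr(u\ne0)>0$. Since $u_j$ is independent of $u^{(j)}$, Lemma~\ref{lem:price} gives
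\[
\E[\Delta(u)]>\sum_j\E[u_j]\Big(1+\frac qp\Pr(u^{(j)}\ne0)\Big)\ge\sum_j\E[u_j]\,\E[X_j].
\]
This contradicts Lemma~\ref{lem:key}(b).
\end{proof}

A single prosumer among ordinary consumers shows that $\pi/p$ cannot be improved. The other players have no choices in this population, so the single-player bound of \cite{WKLNP} applies to every rule.

\begin{theorem}\label{thm:het-lb}
Let player $1$ have $Ber(p)$ signals, and let $y_t^i=D_i$ always for $i\ne1$. If a penalty rule of rate $r$ has a truthful Nash equilibrium, then
\[
r\ge\frac\pi p\cdot\frac{1-q^T}{1-q^{T-1}}>\frac\pi p.
\]
\end{theorem}
\begin{proof}
Let player $1$ report $0$ until she is first busted, and $D_1$ from then on. Given $y_1^1=0$, she saves $D_1\sum_{k=0}^{T-1}q^k=D_1(1-q^T)/p$ in expectation. Her report changes once with probability $1-q^{T-1}$ and otherwise never. Her expected penalty is therefore at most $rD_1(1-q^{T-1})$, and it must cover the savings.
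\end{proof}

\section{Identical Players}\label{sec:id}

For identical players, Lemma~\ref{lem:many} covers a sole liar too. The rate then only has to outweigh the savings of one round.

\begin{theorem}\label{thm:id}
For identical players, the first-liar rule is fully truthful if $r(1-\eta)>\pi g(\mu)$.
\end{theorem}
\begin{proof}
Consider the critical round of an untruthful equilibrium. We use $1/(1+a)=\int_0^1s^a\,ds$ for $a\ge0$, and the convexity bound $s^a\le1-a+as$ for $a\in[0,1]$. Since $b_t^k\ge y_t^k$ and the signals are independent,
\[
\E[X_j]\le(n-1)\int_0^1\big(\E[s^{y_t^1/D}]\big)^{n-2}ds\le(n-1)\int_0^1(1-\mu+\mu s)^{n-2}ds=g(\mu).
\]
Lemmas~\ref{lem:many} and~\ref{lem:key}(b) now give $r(1-\eta)\E|u|\le\E[\Delta(u)]\le g(\mu)\E|u|$. This is impossible because $\E|u|>0$.
\end{proof}

This rate can be far below the Nash threshold of \cite{WKLNP}. There is no conflict, because that threshold concerns opponents who stay truthful after a lie.

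\begin{example}
Let the signals be uniform on $[0,D]$, rounded up to multiples of $D/K$. Then $p=1/K$ and $\mu=(K+1)/(2K)$. At $p=1/K$, the Nash rate of \cite{WKLNP} exceeds $K\pi$, and their dominant strategy rate has order $K^2\pi$ when $n\ge K$. The first-liar rule is fully truthful at rate $2\pi$ as soon as $\eta<1/(K+1)$. This takes $O(K\log(nK))$ rounds.
\end{example}

For binary reports, Theorem~\ref{thm:id} is tight up to the factor $1-q^{T-1}$.

\begin{theorem}\label{thm:id-lb}
For identical players with $Ber(p)$ signals and binary reports, no penalty rule of rate $r\le\pi g(p)$ is fully truthful. Hence the infimum of the fully truthful rates lies between $\pi g(p)$ and $\pi g(p)/(1-q^{T-1})$.
\end{theorem}
\begin{proof}
Restrict the game by requiring everyone to report her signal in round $T$ if nobody has lied before. The restricted game is finite, so it has a Nash equilibrium $\sigma$. Lies have positive probability under $\sigma$.

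Consider a player with signal $0$ in round $T$, after a history without lies. The number $K$ of other players who report $D$ has law $Bin(n-1,p)$. Reporting $D$ costs her
\begin{equation}\label{eq:honest}
\E\Big[\frac{nD}{K+1}\Big]=D\,\frac{1-q^n}{p}=D\big(q^{n-1}+g(p)\big).
\end{equation}
Reporting $0$ costs at most $Dq^{n-1}+rD$, including the penalty, which is no more. So any deviation from $\sigma$ in the full game can be made to obey the restriction without raising its cost. Thus $\sigma$ is a Nash equilibrium of the full game. The upper bound is Theorem~\ref{thm:id} with $\mu=p$.
\end{proof}

One might ask for dominant strategies as well. The dominant strategy threshold of \cite{WKLNP} is computed against opponents who always report their signals. If opponents may remember and react to what a player did, dominance needs a rate that grows with $T$.

\begin{theorem}\label{thm:dom}
Take identical players with $Ber(p)$ signals and a penalty rule of rate $r$. If always reporting $D$ is a best response to every strategy profile of the others, then $r\ge\pi\,q\,g(p)\,T$.
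\end{theorem}
\begin{proof}
Let the others report their signals, except that they report $D$ from round $2$ on if player $1$ reported $0$ in round $1$. Condition on $y_1^1=0$. By \eqref{eq:honest}, truthfulness costs her $TD(1-q^n)/p=TD(1+qg(p))$. Reporting $0$ once and $D$ afterwards costs at most $TD+rD$.
\end{proof}

\section{Extension: A Fine Grid of Reports}\label{sec:fine}

Theorem~\ref{thm:id-lb} holds because a player who leaves a crowd of liars must raise her report all the way to $D$, at a high unit price. With intermediate reports, the center can forgive her for a small step.

\begin{definition}[Worst-Liar Rule]
Let $\tau$ be as in Definition~\ref{def:first}. The gap of player $i$ is $\max_sb_s^i-b_\tau^i$. Each player with the largest gap pays $r$ times her gap, and nobody else pays a penalty. If no report is exposed, there are no penalties.
\end{definition}

This is a penalty rule of rate $r$. Among identical players, nobody is fined more than $rD$ in the whole game. For $0<\varepsilon\le1/10$, let $n_0(\varepsilon,\mu)>1+\ln(1/\varepsilon)$ be such that every $n\ge n_0(\varepsilon,\mu)$ satisfies
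\begin{equation}\label{eq:n0}
\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{n}{n-1-\ln(1/\varepsilon)}+n\,e^{-\varepsilon^2\mu(n-1)/2}\le1+3\varepsilon.
\end{equation}
It exists because $(1+\varepsilon)/(1-\varepsilon)<1+3\varepsilon$. The next lemma, proved in Appendix~\ref{app:fine}, says that the lowest reporter can cheaply move above someone else.

\begin{lemma}\label{lem:step}
Take $n\ge n_0(\varepsilon,\mu)$ identical players with $B=\{0,\delta,2\delta,\dots,D\}$ and $\delta\le\varepsilon\mu D$. Fix a player $i$ and a report $x<D$. Let the reports $b^j$, $j\ne i$, be independent, with $b^j\ge x$ and $\E[b^j]\ge\mu D$. Then some $x'\in B$ with $x'>x$ satisfies both of the following.
\begin{enumerate}
\item[(a)] Either $x'=D$, or $\Pr(\min_{j\ne i}b^j\ge x')\le\varepsilon$.
\item[(b)] $\E[R_i(x',b^{-i})-R_i(x,b^{-i})]\le(1+3\varepsilon)(D-x)$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:fine}
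Let $0<\varepsilon\le1/10$. Take identical players with $B=\{0,\delta,2\delta,\dots,D\}$, and suppose that
\[
\delta\le\varepsilon\mu D,\qquad n\ge n_0(\varepsilon,\mu),\qquad 2n^2(D/\delta)\,q^{T-1}\le\varepsilon.
\]
Then the worst-liar rule is fully truthful for every $r\ge(1+7\varepsilon)\pi$.
\end{theorem}
\begin{proof}
Consider the critical round $t$ of an untruthful equilibrium, with the notation of Section~\ref{sec:crit}. Put
\[
\phi_i(v)=rv_i\,\one[v_i=\max\nolimits_kv_k],\qquad \kappa=rDnq^{T-1}.
\]
Suppose the first lies occur in round $t$ and form the vector $v\ne0$. If every player reports $D$ in some round, then $\tau=t$ and the penalties are exactly $\phi_i(v)$. This condition always holds for $t\ge2$. For $t=1$ it fails with probability at most $nq^{T-1}$. So, whatever is played later, the expected penalty of player $i$ is within $\kappa$ of $\phi_i(v)$.

Let $v\ne0$ be possible. Each player $k$ could report her signals after observing $u=v$, so \eqref{eq:m} gives $V_k(v)\le\ell D+\phi_k(v)+\kappa$. Also $\sum_kV_k(v)\ge n\ell D+\sum_k\phi_k(v)-n\kappa$. Subtracting the bounds for $k\ne i$ gives
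\begin{equation}\label{eq:Vlow}
V_i(v)\ge\ell D+\phi_i(v)-(2n-1)\kappa.
\end{equation}

Let $x<D$ be the smallest report that anyone makes with positive probability in round $t$, and let $i$ be a player who makes it. When she reports $x$, no lie is larger than hers. By \eqref{eq:Vlow} and Lemma~\ref{lem:key}(a), her expected cost from round $t$ on is then at least
\[
\E[R_i(x,b_t^{-i})]+\ell D+r(D-x)-(2n-1)\kappa.
\]

Let her instead report the value $x'$ of Lemma~\ref{lem:step}, which is feasible because $x'>x$. If round $t$ still contains a lie, she reports her signals afterwards. Otherwise she keeps reporting $D$, and nobody lies later, by the choice of $t$. By Lemma~\ref{lem:step}(a), this costs her at most
\[
\E[R_i(x',b_t^{-i})]+\ell D+\varepsilon r(D-x)+\kappa.
\]
The assumption on $T$ gives $2n\kappa\le\varepsilon r\delta\le\varepsilon r(D-x)$. By Lemma~\ref{lem:step}(b), the deviation gains at least
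\[
(D-x)\big(r(1-2\varepsilon)-1-3\varepsilon\big)\ge(D-x)(2\varepsilon-14\varepsilon^2)>0.
\]
This contradicts the equilibrium condition.
\end{proof}

\begin{theorem}\label{thm:fine-lb}
Take identical players with $\mu<1$. If a penalty rule of rate $r$ has a truthful Nash equilibrium, then $r\ge(1-1/n)\pi$.
\end{theorem}
\begin{proof}
Let one player be truthful until round $T$ and then report her signal $y$, which is below $D$ with positive probability. Her penalty is at most $r(D-y)$. She saves
\[
D-\frac{nDy}{y+(n-1)D}=\frac{(n-1)D(D-y)}{y+(n-1)D}\ge\Big(1-\frac1n\Big)(D-y).\qedhere
\]
\end{proof}

\section{Conclusion and Open Problems}

Waiving flux penalties can make every equilibrium of the cost sharing game truthful. In our model, the optimal rate in long games is $\pi/p$ for worst-case populations with $p\le1/2$, and $\pi g(p)$ for identical players with binary reports. For many identical players on a fine grid it approaches $\pi$.

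Several questions remain. We have not determined the optimal rate for short games, or for a few identical players on a fine grid. Our proofs use that players know each other's consumption and never report more than their own, and it would be useful to remove either assumption. Finally, one mistaken report releases all the other players from their penalties. Can a rule tolerate occasional mistakes at the same rates?

\appendix
\section{Missing Proofs in Section~\ref{sec:het}}\label{app:het}

\subsection{Proof for Lemma~\ref{lem:key}}

(a) Let $\xi_i$ consist of player $i$'s private randomness and her signals in rounds $1,\dots,t$. Before conditioning, the $\xi_i$ are independent. Let $H_i$ be the event that her strategy reports $D_i$ in each round before $t$ when shown a history without lies. This event depends only on $\xi_i$, and not on $y_t^i$. We have $H=\bigcap_iH_i$. Hence, given $H$, the $\xi_i$ remain independent and $y_t^i\sim F_i$.

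On $H$, the lie $u_i$ is a function of $\xi_i$, and it vanishes when $y_t^i=D_i$. This proves the claims about $(y_t^i,u_i)$. If $u=0$, nobody lies later, by the choice of $t$. So $V_i(0)=\ell D_i$.

(b) Consider the following deviation of player $i$. On $H$, she discards $\xi_i$, draws a replacement from the law of $\xi_i$ given $H_i$ and $u_i=0$, and follows her strategy as if the replacement were real. She thus reports $D_i$ in round $t$, which is always feasible, and past signals do not constrain later reports. By independence, the resulting reports have the equilibrium law conditioned on $H$ and $u_i=0$.

Write $\mathbf D=(D_1,\dots,D_n)$. Payments depend only on reports, and $H$ has positive probability, so the equilibrium condition gives
\[
\E[R_i(\mathbf D-u)+V_i(u)]\le\E[R_i(\mathbf D-u^{(i)})+V_i(u^{(i)})].
\]
Summing over $i$ and using $\sum_iR_i=\sum_iD_i$, we get
\[
\E[\Delta(u)]\le\sum_i\E[R_i(\mathbf D-u^{(i)})-D_i].
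\]
For each $i$,
\[
R_i(\mathbf D-u^{(i)})-D_i=\frac{D_i\sum_{j\ne i}u_j}{D_i+\sum_{k\ne i}b_t^k}\le\sum_{j\ne i}\frac{u_jD_i}{D_i+\sum_{k\ne i,j}b_t^k}.
\]
The right sides add up to $\sum_ju_jX_j$, and $X_j$ is independent of $u_j$. \qed

\subsection{Proof for Lemma~\ref{lem:many}}

Let $e_i=0$ for binary reports, and $e_i=rTD_iq^{T-1}$ otherwise. Every possible $v\ne0$ has $|v|\ge\delta$, so
\begin{equation}\label{eq:e}
\sum_ie_i\le r(\eta-q^{T-1})|v|.
\end{equation}
A lie in round $t$ is certain to be exposed if $t\ge2$ or if reports are binary. In the remaining case, it is exposed unless its author is never busted in rounds $2,\dots,T$. That has probability at most $q^{T-1}$, whatever is played. Note also that the flux penalty of player $i$ is always at most $rTD_i$.

Let $w\ne0$ be possible with $w_i=0$, and let player $i$ report her signals after observing $u=w$. She pays no penalty if some lie of round $t$ is exposed, so her expected penalty is at most $e_i$. This deviation is not profitable, so \eqref{eq:m} gives
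\begin{equation}\label{eq:free}
V_i(w)\le\ell m_i+e_i.
\end{equation}
If $v$ has two positive coordinates, \eqref{eq:free} applies to $w=v^{(i)}$ for every $i$. For identical players it also holds at $w=0$, since $V_i(0)=\ell D=\ell m_i$. In both cases,
\[
\sum_iV_i(v^{(i)})\le\ell W+\sum_ie_i.
\]

Given $u=v$, each liar $j$ reports $D_j$ in some other round with probability at least $1-q^{T-1}$. When she does, $\tau=t$ and she pays a penalty of at least $rv_j$. Therefore
\[
\sum_iV_i(v)\ge\ell W+r(1-q^{T-1})|v|.
\]
Subtracting and applying \eqref{eq:e} proves the lemma. \qed

\subsection{Proof for Lemma~\ref{lem:sole}}

Let $j$ be the liar. Then $\Delta(v)=V_j(v)-\ell D_j$. Condition on $u=v$ and put $x_s=D_j-b_s^j$, so that $x_t=v_j$. Her regular payment in round $s$ is at least $D_j-x_s$. She pays her flux penalty unless her lie in round $t$ is never exposed. As in the previous proof, this exception is worth at most $e_j$ in expectation. Hence
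\begin{equation}\label{eq:sole}
\Delta(v)\ge rv_j\one[t\ge2]+\E\sum_{s=t+1}^T\big(r|x_s-x_{s-1}|-x_s\big)-e_j.
\end{equation}

Let $c_k=(r-q/p)(1-q^k)$. Since $r>1/p$, we have $0\le c_k\le r$ and $|c_k-1|\le r$. We claim that, given everything up to round $T-k$, the last $k$ terms of the sum have expectation at least $c_kx_{T-k}$.

This is clear for $k=0$. For $k\ge1$, write $x=x_{T-k}$ and $x'=x_{T-k+1}$. By induction, it suffices to bound the expectation of
\[
r|x'-x|+(c_{k-1}-1)x'.
\]
This quantity is always at least $(c_{k-1}-1)x$. With probability at least $p$ the player is busted, and it equals $rx$. Its expectation is therefore at least $(pr+q(c_{k-1}-1))x=c_kx$, which proves the claim.

If $t\ge2$, then \eqref{eq:sole} and \eqref{eq:e} give $\Delta(v)\ge rv_j-e_j\ge r(1-\eta)v_j>v_j$. If $t=1$, they give
\[
\Delta(v)\ge c_{T-1}v_j-e_j\ge\Big(r(1-\eta)-\frac qp\Big)v_j>v_j.
\]
This completes the proof. \qed

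\subsection{Proof for Lemma~\ref{lem:price}}

Let $M$ be the set of players other than $j$, and let $Z\subseteq M$ be the set of those who lie in round $t$. For a set $A$ of players, write $D(A)=\sum_{k\in A}D_k$. Replacing every false report by zero gives
\[
X_j\le f(Z):=\sum_{i\in M}\frac{D_i}{D((M\setminus Z)\cup\{i\})}.
\]
We show that $\E[f(Z)]\le1+\frac qp\Pr(Z\ne\emptyset)$. The players of $M$ belong to $Z$ independently, with probabilities in $[0,q]$. Both sides are affine in each of these probabilities. So we may assume that the probability is $q$ on some set $A\subseteq M$ and $0$ outside it.

The terms of $f(Z)$ with $i\notin Z$ sum to at most $1$. In a term with $i\in Z$, substitute $Y=Z\setminus\{i\}$. For $Y\subsetneq A$ and $i\in A\setminus Y$ we have $\Pr(Z=Y\cup\{i\})=\frac qp\Pr(Z=Y)$. The expected sum of these terms is therefore
\[
\frac qp\sum_{Y\subsetneq A}\Pr(Z=Y)\frac{D(A\setminus Y)}{D(M\setminus Y)}
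\le\frac qp\big(1-q^{|A|}\big)\le\frac qp\big(1-p^{|A|}\big)=\frac qp\Pr(Z\ne\emptyset).
\]
The second inequality uses $p\le q$. \qed

\section{Missing Proof in Section~\ref{sec:fine}}\label{app:fine}

\subsection{Proof for Lemma~\ref{lem:step}}

Let $z$ be the smallest element of $B$ with $\Pr(\min_{j\ne i}b^j\le z)\ge1-\varepsilon$, and put $x'=\min\{z+\delta,D\}$. All reports are at least $x$, so $z\ge x$ and $x'>x$. If $x'<D$, then $x'=z+\delta$, and (a) follows from the choice of $z$.

For (b), let $S=\sum_{j\ne i}b^j$. We have $R_i(x,b^{-i})\ge nDx/(x'+S)$, including when $x=S=0$. Since $D(x'-x)\le x'(D-x)$,
\begin{equation}\label{eq:inc}
R_i(x',b^{-i})-R_i(x,b^{-i})\le\frac{nD(x'-x)}{x'+S}\le(D-x)\frac{nx'}{x'+S}.
\end{equation}
By the minimality of $z$ and independence,
\[
\varepsilon<\Pr\Big(\min_{j\ne i}b^j\ge z\Big)\le\exp\Big(-\sum_{j\ne i}\Pr(b^j<z)\Big).
\]
So the expected number of reports below $z$ is at most $\ln(1/\varepsilon)$, and $\E[S]\ge(n-1-\ln(1/\varepsilon))z$. We also have $\E[S]\ge(n-1)\mu D$. Since $x'\le z+\varepsilon\mu D\le(1+\varepsilon)\max\{z,\mu D\}$, it follows that
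\[
\E[S]\ge\frac{n-1-\ln(1/\varepsilon)}{1+\varepsilon}\,x'.
\]

The variable $S/D$ is a sum of independent variables in $[0,1]$. The Chernoff bound gives
\[
\Pr\big(S\le(1-\varepsilon)\E[S]\big)\le e^{-\varepsilon^2\E[S]/(2D)}\le e^{-\varepsilon^2\mu(n-1)/2}.
\]
On this event, $nx'/(x'+S)$ is at most $n$. Outside it, the ratio is at most $nx'/((1-\varepsilon)\E[S])$. Hence $\E[nx'/(x'+S)]$ is at most the left side of \eqref{eq:n0}, which is at most $1+3\varepsilon$. Together with \eqref{eq:inc}, this proves (b). \qed

\end{document}
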